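# Approximate Strategy-Proofness of the Regularized von Neumann Winner from a Midpoint Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-regularized von Neumann winner is both an objective for aligning language models and a randomized voting rule. The main theorem of *Provable Guarantees from Practical Regularization for Alignment with Human Preferences* states that $k$ out of $n$ raters gain at most $k/(2\tau n)$ by misreporting to this rule, where $\tau$ is the regularization parameter. The argument given there passes through a stability theorem for concave games. We prove the theorem, with the same constant, in a few lines from the definitions. The proof compares the truthful and manipulated outcomes with their midpoint, adds the two resulting inequalities, and completes a square. Its only analytic ingredient is an inequality in one real variable. It also closes a gap, since the original argument loses a factor of four once two slips are corrected. In a separate refinement, we show that the best possible constant is $1/12$ in place of $1/2$.

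## 1 Introduction

An alignment method that learns from many human raters has to combine their conflicting rankings into one policy. It therefore acts as a voting rule, and raters may be able to profit by lying to it. One prominent objective is the von Neumann winner (Dudík et al., 2015), known in social choice as the maximal lottery (Fishburn, 1984). In practice it is trained with a KL penalty towards a reference policy (Munos et al., 2024).

Anonymous (n.d.), which we call the *source paper*, observed that this penalty limits manipulation. Without it, a single rater can gain a constant amount in arbitrarily large populations. With it, by Theorem 5.4 of that paper, a coalition of $k$ out of $n$ raters gains at most $k/(2\tau n)$. The argument rewrites the rule as a two-player concave game and invokes the variational inequalities of Rosen (1965). It then derives strong monotonicity from Pinsker's inequality, deduces a perturbation bound for equilibria, and converts that bound into one on the gain.

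This paper addresses the following question:

*Can the bound on manipulation be read directly from the definition of a maximal policy?*

### 1.1 Our Approach

**One comparison policy.** A maximal policy is weakly preferred to every other policy. We use this fact once for the truthful outcome and once for the manipulated outcome, both times against their midpoint. When the two inequalities are added, the honest raters cancel, and so does the reference policy.

**Bounding the gain directly.** The coalition's true gain appears in the resulting inequality with a favorable sign, so we solve for it. The gain is at most a term linear in the change of policy minus a term quadratic in that change. This difference is small however far the policy moves, so no preliminary stability estimate is needed.

### 1.2 Our Results

Our main contribution is the proof of Theorem 5.1, which is Theorem 5.4 of the source paper at full strength. The proof is contained in Section 5.1 and cites no other result. In particular, it needs no first-order optimality conditions, monotone operators, or Pinsker's inequality.

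The remaining results are supplements on which that proof does not depend. Section 5.2 recovers the $O(k/(\tau n))$ bound on the change in total variation, and shows by example that the constant in the source paper's stability theorem is too small. Section 5.3 improves the bound on the gain to $k/(12\tau n)$ and shows that this constant is optimal.

## 2 Related Work

The only earlier argument for Theorem 5.1 that we have seen is the one in the source paper. An ICML 2026 paper, *Regularization in the Axiomatic Approach to Learning from Human Preferences*, appears to be a later version of that work. We have seen only part of its abstract, so all numbering and comments here refer to the anonymous manuscript.

The closest other result is the stability lemma of Zhang et al. (2026, Lemma 3) for KL-regularized zero-sum games, proved from first-order conditions, strong monotonicity and skew-symmetry. In our setting it bounds the $\ell_1$-distance between the two outcomes, and hence the gain, by $2k/(\tau n)$. This is four times the bound in Theorem 5.1. Lee et al. (2026) use strong convexity and skew-symmetry to control duality gaps, and Koriyama & Liang (2026) also study perturbations of regularized equilibria. Earlier work on obtaining approximate truthfulness from randomization includes McSherry & Talwar (2007) and Birrell & Pass (2011).

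Our ingredients are classical. Comparing two regularized optimizers with points on the segment between them is the device used by Bousquet & Elisseeff (2002) to prove stability of learning algorithms. The entropy gap at the midpoint is twice the Jensen–Shannon divergence (Lin, 1991), and the lower bound for it that we reprove appears in Topsøe (2000). What we add is the observation that, for an anti-symmetric preference relation, the midpoint comparison contains the coalition's gain itself and gives the required constant in one step.

## 3 The model of alignment

We work in the model of the source paper. There is a finite set $\mathcal A$ of alternatives and a set $\mathcal H$ of $n$ raters. Each rater $h$ has a ranking $\succ_h$, in which ties are allowed. A *policy* is a distribution on $\mathcal A$, and we identify an alternative with its point mass. For policies $\pi,\pi'$ and a nonempty set $\mathcal S$ of raters, put

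$$\mathcal P_h(\pi,\pi')=\Pr_{a\sim\pi,\,b\sim\pi'}[a\succ_h b]-\Pr_{a\sim\pi,\,b\sim\pi'}[b\succ_h a],\qquad \mathcal P_{\mathcal S}=\frac1{|\mathcal S|}\sum_{h\in\mathcal S}\mathcal P_h .$$

Each $\mathcal P_{\mathcal S}$ is bilinear and anti-symmetric, with values in $[-1,1]$. In particular, $\mathcal P_{\mathcal S}(\pi,\pi)=0$.

Fix $\tau>0$ and a reference distribution $\mu$, which may also put mass outside $\mathcal A$. Alternatives with $\mu(a)=0$ carry an infinite penalty and are discarded. With natural logarithms and $0\log0=0$, write

$$K(\pi)=D_{\mathrm{KL}}(\pi\|\mu)=\sum_{a\in\mathcal A}\pi(a)\log\frac{\pi(a)}{\mu(a)}.$$

The *regularized preference relation* is

$$\widetilde{\mathcal P}_{\mathcal H}(\pi,\pi')=\mathcal P_{\mathcal H}(\pi,\pi')-\tau K(\pi)+\tau K(\pi').$$

A policy $p$ is *maximal for* $\mathcal H$ if $\widetilde{\mathcal P}_{\mathcal H}(p,\pi)\ge0$ for every policy $\pi$. The *regularized von Neumann winner rule* selects a maximal policy. Exactly one exists (Munos et al., 2024), although our proofs do not use this fact.

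## 4 The strategy-proofness axiom

Suppose that a coalition $\mathcal H_*\subseteq\mathcal H$ of $k\ge1$ raters misreports. Let $\mathcal H'_*$ be the coalition with its reported rankings, and let $\mathcal H'$ be the whole population after the change. The other raters contribute the same terms before and after, so

$$\mathcal P_{\mathcal H'}-\mathcal P_{\mathcal H}=\frac kn\left(\mathcal P_{\mathcal H'_*}-\mathcal P_{\mathcal H_*}\right).\tag{1}$$

From now on, $p$ denotes a maximal policy for $\mathcal H$ and $q$ a maximal policy for $\mathcal H'$. The coalition's *gain* is $\mathcal P_{\mathcal H_*}(q,p)$, its true average preference for the manipulated outcome over the truthful one.

**Definition 4.1** (Approximately strategy-proof; Definition 4.5 of the source paper)**.** The rule is *$(k,\epsilon)$-approximately strategy-proof* if $\mathcal P_{\mathcal H_*}(q,p)\le\epsilon$ for every such choice of $\mathcal H,\mathcal H_*,\mathcal H',p,q$.

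## 5 The von Neumann winner rule

We first prove the main theorem and then turn to the two supplements.

### 5.1 A midpoint comparison gives approximate strategy-proofness

**Theorem 5.1** (Approximate strategy-proofness; Theorem 5.4 of the source paper)**.** *For all $\tau>0$ and $1\le k\le n$, the regularized von Neumann winner rule is $(k,\epsilon)$-approximately strategy-proof with $\epsilon=\frac{k}{2\tau n}$.*

*Proof.* Let $m=(p+q)/2$. Write $q=(1+t)m$ and $p=(1-t)m$ for a function $t:\mathcal A\to[-1,1]$, and let $\mathbb E_m$ denote expectation over $a\sim m$. Bilinearity and anti-symmetry give

$$\mathcal P_{\mathcal H}(p,m)=-\tfrac12\mathcal P_{\mathcal H}(q,p),\qquad \mathcal P_{\mathcal H'}(q,m)=\tfrac12\mathcal P_{\mathcal H'}(q,p).$$

By maximality, $\widetilde{\mathcal P}_{\mathcal H}(p,m)\ge0$ and $\widetilde{\mathcal P}_{\mathcal H'}(q,m)\ge0$. Add these two inequalities, apply (1), and divide by $\tau$:

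$$\begin{aligned}
\epsilon\left(\mathcal P_{\mathcal H'_*}(q,p)-\mathcal P_{\mathcal H_*}(q,p)\right)&\ge K(q)+K(p)-2K(m)\\
&=\mathbb E_m\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]\\
&\ge\mathbb E_m[t^2].
\end{aligned}\tag{2}$$

The equality holds because the terms in $\log(m/\mu)$ cancel. The last step holds because $\phi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ is continuous on $[-1,1]$, with $\phi(0)=\phi'(0)=0$ and $\phi''(x)=2/(1-x^2)\ge2$ in the interior.

Since $\mathcal P_{\mathcal H'_*}(p,p)=0$ and preferences lie in $[-1,1]$, we also have

$$\mathcal P_{\mathcal H'_*}(q,p)=\sum_a\big(q(a)-p(a)\big)\,\mathcal P_{\mathcal H'_*}(a,p)\le2\,\mathbb E_m|t|.\tag{3}$$

Solving (2) for the gain and inserting (3) gives

$$\mathcal P_{\mathcal H_*}(q,p)\le\mathbb E_m\!\left[2|t|-\frac{t^2}{\epsilon}\right]=\epsilon-\frac{\mathbb E_m\big[(|t|-\epsilon)^2\big]}{\epsilon}\le\epsilon.\qquad\square$$

### 5.2 Stability as a consequence

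The source paper also concludes that a small coalition can barely move the outcome. This follows from the same inequality (2).

**Corollary 5.2** (Stability)**.** *The two outcomes satisfy $d_{\mathrm{TV}}(p,q)\le\frac{2k}{\tau n}$.*

*Proof.* Let $\delta=d_{\mathrm{TV}}(p,q)=\mathbb E_m|t|$. The computation in (3) bounds each of the two preferences on the left of (2) by $2\delta$ in absolute value. Hence $\delta^2\le\mathbb E_m[t^2]\le4\epsilon\delta$. □

The source paper reaches its constant through the chain $\mathcal P_{\mathcal H_*}(q,p)\le\|q-p\|_1\le k/(2\tau n)$. The second inequality, which is its equation (4), can fail.

**Proposition 5.3.** *Let $n$ be even and $1\le k\le n/2$. There is an instance with two alternatives in which $\|q-p\|_1=\tanh\frac{k}{\tau n}$. This exceeds $\frac{k}{2\tau n}$ whenever $k\le\tau n$.*

The example is given in Section A. The discrepancy comes from two steps in the proof of Theorem 5.3 of the source paper. Its equation (7) has coefficient $2\tau$ where strong convexity supplies $\tau$. Its final division treats the $\ell_1$-norm of a pair of equal vectors as the norm of one of them. With both steps corrected, that argument bounds the gain by $2k/(\tau n)$. Theorem 5.1 shows that the bound originally stated for the gain is nevertheless true.

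### 5.3 The optimal constant

The proof of Theorem 5.1 never uses transitivity of the rankings. Using it, and moving the comparison policies from the midpoint towards the endpoints, gives the best constant.

**Theorem 5.4** (Optimal constant)**.** *For all $\tau>0$ and $1\le k\le n$, the gain is at most $\frac{k}{12\tau n}$. For each $\tau>0$ and $c<1/12$, there is an instance in which the gain exceeds $\frac{ck}{\tau n}$.*

We defer the proof to Section A.

## 6 Discussion

Approximate strategy-proofness of the regularized von Neumann winner follows from two uses of maximality and the inequality $\phi(x)\ge x^2$. The proof requires only that each rater's preferences be bilinear, anti-symmetric and bounded by one. Theorem 5.1 therefore also covers raters whose pairwise comparisons are cyclic or probabilistic.

As in the source paper, the results concern exactly maximal policies, and the gain is averaged over the coalition. The example showing that $1/12$ is optimal uses a coalition of four raters with differing rankings. We do not determine the optimal constant for a single rater.

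## 7 Reproducibility Statement

Sections 3, 4 and 5.1 contain everything needed to check the main theorem. Section A proves Proposition 5.3 and Theorem 5.4. No result relies on numerical computation.

## References

Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under double-blind review, n.d.

Eleanor Birrell and Rafael Pass. Approximately strategy-proof voting. In *International Joint Conference on Artificial Intelligence*, 2011.

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Miroslav Dudík, Katja Hofmann, Robert E. Schapire, Aleksandrs Slivkins, and Masrour Zoghi. Contextual dueling bandits. In *Conference on Learning Theory*, pp. 563–587, 2015.

Peter C. Fishburn. Probabilistic social choice based on simple voting comparisons. *The Review of Economic Studies*, 51(4):683–692, 1984.

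Takuya Koriyama and Tengyuan Liang. A Markov chain approach to preference alignment. *arXiv:2606.22652*, 2026.

Junghyun Lee, Minju Hong, Kwang-Sung Jun, Chulhee Yun, and Se-Young Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. *arXiv:2602.23116*, 2026.

Jianhua Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1):145–151, 1991.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, pp. 94–103, 2007.

Rémi Munos, Michal Valko, Daniele Calandriello, et al. Nash learning from human feedback. In *International Conference on Machine Learning*, pp. 36743–36768, 2024.

*Regularization in the axiomatic approach to learning from human preferences.* In *International Conference on Machine Learning*, 2026. URL `https://icml.cc/virtual/2026/poster/65803`.

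J. Ben Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3):520–534, 1965.

Flemming Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4):1602–1609, 2000.

Yuheng Zhang, Claire Chen, and Nan Jiang. Beyond pessimism: Offline learning in KL-regularized games. *arXiv:2604.06738*, 2026.

## A Missing proofs for Section 5

Neither proof in this section is needed for Theorem 5.1. We start with the two-alternative example.

*Proof of Proposition 5.3.* Let $\mu$ be uniform on $\mathcal A=\{a_1,a_2\}$, and let half of the raters prefer each alternative. Then $\mathcal P_{\mathcal H}=0$, so $p=\mu$. Now let $k$ of the raters who prefer $a_2$ report the opposite ranking. This gives

$$\mathcal P_{\mathcal H'}(\pi,\pi')=\frac{2k}{n}\big(\pi(a_1)-\pi'(a_1)\big).$$

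Thus $q$ maximizes $\frac{2k}{n}\pi(a_1)-\tau K(\pi)$, and so $q(a_1)/q(a_2)=e^{2k/(\tau n)}$. It follows that

$$\|q-p\|_1=q(a_1)-q(a_2)=\tanh\frac{k}{\tau n}.$$

By concavity, $\tanh x\ge x\tanh1>x/2$ for $0<x\le1$. □

We now determine the optimal constant.

*Proof of Theorem 5.4.* **Upper bound.** Keep $m,t,\phi$ and $\epsilon=k/(2\tau n)$ from Section 5.1. For $0<s<1/2$, compare $p$ with $p+s(q-p)=(1-(1-2s)t)m$, and compare $q$ with $q+s(p-q)=(1+(1-2s)t)m$. Adding the two maximality inequalities as in (2) gives

$$2s\epsilon\left(\mathcal P_{\mathcal H'_*}(q,p)-\mathcal P_{\mathcal H_*}(q,p)\right)\ge\mathbb E_m\big[\phi(t)-\phi((1-2s)t)\big]\ge4s(1-s)\,\mathbb E_m[t^2].$$

The second inequality holds because $\phi(x)-x^2$ is even and convex, and hence nondecreasing in $|x|$. Divide by $2s\epsilon$ and let $s\to0$ to obtain

$$\mathcal P_{\mathcal H_*}(q,p)\le\mathcal P_{\mathcal H'_*}(q,p)-\frac2\epsilon\,\mathbb E_m[t^2].\tag{4}$$

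Fix a reported ranking $h\in\mathcal H'_*$ and set $u_h(a)=\mathcal P_h(a,m)$. We need the classical variance bound for mid-ranks, which is proved as follows. Arrange the indifference classes of $h$, from worst to best, as consecutive subintervals of $[0,1]$ whose lengths are their masses under $m$. If the class of $a$ occupies $[x,y]$, then $u_h(a)=x-(1-y)$, which is the average of $2z-1$ over $z\in[x,y]$. By Jensen's inequality,

$$\mathbb E_m[u_h^2]\le\int_0^1(2z-1)^2\,dz=\frac13.$$

Since $\mathbb E_m[u_h]=\mathcal P_h(m,m)=0$, we get

$$\mathcal P_h(q,p)=2\mathcal P_h(q,m)=2\,\mathbb E_m[tu_h]\le\frac2\epsilon\,\mathbb E_m[t^2]+\frac\epsilon2\,\mathbb E_m[u_h^2]\le\frac2\epsilon\,\mathbb E_m[t^2]+\frac\epsilon6.$$

Averaging over $h\in\mathcal H'_*$ and substituting in (4) bounds the gain by $\epsilon/6=k/(12\tau n)$.

**Lower bound.** Take $N\ge3$ alternatives and an even $n\ge6$. Half of the raters hold a strict ranking $\succ$ and the rest hold its reverse, so $\mathcal P_{\mathcal H}=0$. The coalition consists of three raters of the first kind and one of the second, so $k=4$. All four report the ranking $\succ'$ obtained from $\succ$ by exchanging its top two alternatives. Writing $\mathcal P_\succ$ for the preference of a rater with ranking $\succ$, we have

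$$\mathcal P_{\mathcal H_*}=\tfrac12\mathcal P_\succ,\qquad\mathcal P_{\mathcal H'}=\tfrac1n\left(4\mathcal P_{\succ'}-2\mathcal P_\succ\right).$$

Let $q$ be uniform on $\mathcal A$. Put $u(a)=\mathcal P_\succ(a,q)$, $u'(a)=\mathcal P_{\succ'}(a,q)$ and $v=4u'-2u$. All three functions have mean zero under $q$. Choose the reference distribution on $\mathcal A$ to be $\mu(a)\propto e^{-v(a)/(\tau n)}$.

Because $\mathcal P_{\mathcal H}=0$, the policy $p=\mu$ is maximal for $\mathcal H$. For every policy $\pi$,

$$\widetilde{\mathcal P}_{\mathcal H'}(q,\pi)=-\tfrac1n\mathbb E_\pi[v]+\tau\big(K(\pi)-K(q)\big)=\tau D_{\mathrm{KL}}(\pi\|q)\ge0,$$

so $q$ is maximal for $\mathcal H'$. For fixed $N$ and $\tau$, we have $\mu(a)=q(a)\big(1-v(a)/(\tau n)\big)+O(n^{-2})$ as $n\to\infty$. The gain is therefore

$$\mathcal P_{\mathcal H_*}(q,p)=-\tfrac12\mathbb E_\mu[u]=\frac{\mathbb E_q[uv]}{2\tau n}+O(n^{-2})=\frac{\mathbb E_q[uv]}{8}\cdot\frac{k}{\tau n}+O(n^{-2}).$$

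The values of $u$ are $(2i-1-N)/N$ for $1\le i\le N$, so $\mathbb E_q[u^2]=(1-N^{-2})/3$. Also $|u'-u|\le2/N$ pointwise. Hence $\mathbb E_q[uv]/8\to1/12$ as $N\to\infty$. Given $c<1/12$, taking first $N$ and then $n$ large makes the gain exceed $ck/(\tau n)$. □
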